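# Optimal convergence rate of continuous-action planning in discounted problems with a sharp optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*— The guarantee of optimistic planning with continuous actions (OPC) has a fast regime, branching factor one, where the error decays exponentially in $n^{1/4}$ after $n$ model calls. We ask which problems belong to this regime, and how fast easy problems can be solved. With the usual centered samples, no problem belongs to it. We then give an optimistic planner whose certified error decays exponentially in $\sqrt n$ whenever the optimum is sharp in the metric of OPC. It observes only rewards, requires neither derivatives nor concavity, and its budget does not depend on the state dimension. A lower bound for all planners matches the dependence on the accuracy up to a constant factor, and the dependence on the sharpness up to lower-order terms in the exponent. The fast rate is lost as soon as the stability condition of OPC is relaxed to an equality.**

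## I. Introduction

We study the maximization of an infinite discounted sum of rewards, for a nonlinear system that is available through a simulator. Buşoniu, Páll, and Munos [5] introduced OPC for this problem. They show that the value is Lipschitz in the distance $\sum_k\gamma^k|u_k-u_k'|$ between action sequences, where $\gamma$ is the discount factor, and they search by splitting boxes in this metric. Their guarantee depends on a branching factor $m$. The error bound is exponential in $\sqrt{\log n}$ when $m>1$, and exponential in $n^{1/4}$ when $m=1$.

Which problems have $m=1$, and is $n^{1/4}$ the right speed for them? The natural candidates are *sharp* problems, where the distance from any sequence to the optimal one is at most $\kappa$ times its loss in value. In finite dimension, this condition makes optimistic optimization converge exponentially [13].

We prove that OPC with centered samples never has $m=1$, and that its a posteriori bound decreases at best polynomially. Sharp problems are nevertheless easy. If $L_f$ is the Lipschitz constant of the dynamics and $\gamma L_f<1$, the number of model calls necessary and sufficient to solve them to a small accuracy $\varepsilon$ is

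$$\exp\left(\frac{\log^2\kappa}{2\log(1/\gamma L_f)}+O(\log\kappa\,\log\log\kappa)\right)\log^2\frac1\varepsilon. \tag{1}$$

The optimal error is therefore $e^{-\Theta(\sqrt n)}$. It is attained by a new method, *optimistic planning with windows* (OPW), which does not need to know $\kappa$. After discounting, each reward depends mostly on a short window of recent actions. One periodically perturbed trajectory thus tests many windows at once, and dynamic programming can combine the best ones.

The closest work is [5] and its journal version [6], which assumes only Lipschitz values and adds a variant that needs no Lipschitz constant. We show that Lipschitz values alone cannot yield a better than polynomial rate on sharp problems. Exponential rates are known for finitely many actions [2], [11]. The bounds for Lipschitz optimization [1], [3] and for control in metric spaces [18] are exponential in the dimension. For smooth finite-horizon control, linear convergence is known locally [15], or globally under gradient domination and surjectivity conditions [17]. To our knowledge, neither bound in (1) was known.

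Several ingredients are borrowed. We apply the envelope of Piyavskii [16] to each reward separately, and stagewise bounds also appear in [5], [10]. Dynamic programming around an incumbent trajectory goes back to [9], and periodic perturbations are used to estimate banded Jacobians in [7]. Our contraction proof is a nonsmooth, global relative of the exponential decay of sensitivity [14]. The obstacle to OPC is a form of the cluster problem [8], and nested hidden peaks are a standard device for lower bounds [12].

Section II states the problem, Section III presents OPW, and Section IV analyzes it. Section V contains the lower bounds, and Section VI concludes.

## II. Problem statement

The system is $x_{k+1}=f(x_k,u_k)$, with states in $X\subseteq\mathbb R^p$ and a fixed $x_0$. A sequence $\boldsymbol u=(u_0,u_1,\dots)$ has value $v(\boldsymbol u)=\sum_{k\ge0}\gamma^k\rho(x_k,u_k)$, where $\gamma\in(0,1)$. We write $v^*=\sup v$ and keep the assumptions of [5].

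*Assumption 1:*

(i) Rewards lie in $[0,1]$.

(ii) Actions lie in $U=[0,1]$.

(iii) For some norm on $\mathbb R^p$, the maps $f$ and $\rho$ are Lipschitz with respect to $\|x-x'\|+|u-u'|$, with known constants $L_f,L_\rho>0$.

(iv) $\theta:=\gamma L_f<1$.

By Lemma 3 below, $v$ is continuous on the compact product $U^\infty$, so an optimal sequence exists. We measure complexity by a version of the classical notion of sharpness [4].

*Definition 2:* Let $\kappa\ge1$ and $\zeta\ge0$. A problem is $(\kappa,\zeta)$-sharp if it has an optimal sequence $\boldsymbol u^*$ such that

$$\sum_{k\ge0}\gamma^k|u_k-u_k^*|\le\kappa\,\big(v^*-v(\boldsymbol u)+\zeta\big)\qquad\text{for all }\boldsymbol u.$$

It is $\kappa$-sharp if this holds with $\zeta=0$.

For $0<\zeta\le1$, every problem is $(\kappa,\zeta)$-sharp with $\kappa=1/((1-\gamma)\zeta)$.

Sharpness with $\zeta=0$ arises when deviations from the optimal feedback are penalized to first order. Let $V$ be the optimal value function and $\pi$ an optimal, $L_\pi$-Lipschitz feedback whose closed loop is $L_c$-Lipschitz, with $\gamma L_c<1$. Suppose that, for some $A>0$,

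$$V(x)-\rho(x,u)-\gamma V(f(x,u))\ge |u-\pi(x)|/A .$$

With $a_k=|u_k-\pi(x_k)|$, telescoping gives $\sum_k\gamma^ka_k\le A(v^*-v(\boldsymbol u))$. Moreover, $\|x_{k+1}-x^*_{k+1}\|\le L_c\|x_k-x_k^*\|+L_fa_k$ and $|u_k-u_k^*|\le a_k+L_\pi\|x_k-x_k^*\|$. Hence any $\kappa\ge A(1+\gamma L_\pi L_f/(1-\gamma L_c))$ works. No concavity is involved, and $v$ may have many local maxima.

As in [5], computation is counted in model calls, each of which returns $f(x,u)$ and $\rho(x,u)$. Let $n^*(\varepsilon,\kappa)$ be the smallest budget with which some planner returns an $\varepsilon$-optimal sequence, with probability at least $2/3$, on every $\kappa$-sharp problem of any dimension. The planner may be randomized, may know $\kappa$ and $X$, and may call the model at arbitrary pairs $(x,u)$.

Throughout, $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only on $\gamma,L_f,L_\rho$, unless stated otherwise. They may change from line to line.

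## III. Optimistic planning with windows

We rescale the actions as $z_k=\gamma^ku_k$, so that sequences lie in $Z=\prod_{k\ge0}[0,\gamma^k]$ and the distance in Definition 2 is $\|z-z^*\|_1$. Let $g_k(z)=\gamma^k\rho(x_k,u_k)\in[0,\gamma^k]$, so that $v=\sum_kg_k$. All sequences, including sequences of functions, are extended by zero to negative indices. Set $\Lambda=L_\rho/(1-\theta)$.

*Lemma 3:* For all $y,z\in Z$ and all $k$,

$$|g_k(y)-g_k(z)|\le\ell_k(y,z):=L_\rho\sum_{i\ge0}\theta^i|y_{k-i}-z_{k-i}|. \tag{2}$$

Consequently, $|v(y)-v(z)|\le\Lambda\|y-z\|_1$.

*Proof:* By induction, $\|x_k-x_k'\|\le\sum_{i=1}^kL_f^i|u_{k-i}-u'_{k-i}|$. Apply the Lipschitz property of $\rho$ and multiply by $\gamma^k$. Summing over $k$ gives the second claim. ■

The summed inequality is Lemma 2 of [5]. Summation discards the fading memory in (2), which is what OPW uses.

Fix a window length $w\ge1$ and let $\eta=\theta^w$. The algorithm runs in rounds $t=0,1,\dots$. Round $t$ has a center $z^t$, with $z^0=0$, and a radius, resolution, and horizon

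$$R_t=\frac{2^{3-t}}{1-\gamma},\qquad \xi_t=\eta^2R_t,\qquad K_t=\min\{K\ge1:\gamma^K\le\xi_t\}.$$

Note that $K_t\le C(t+w)$. We omit $t$ when the round is clear.

*Probes.* A pattern is a vector $(a_0,\dots,a_{w-1})\in[-1,1]^w$ with $a_i\in\theta^{w-i}\mathbb Z$. Here $i$ is a lag, so older actions are resolved more coarsely. There are at most $3^w\theta^{-w(w+1)/2}$ patterns. The scales of round $t$ are those numbers among $4R_t,2R_t,R_t,\dots$ that are at least $\xi_t$. There are at most $Cw$ of them. For every pattern $a$, scale $\sigma$, and phase $\varphi\in\{0,\dots,w-1\}$, we simulate $K_t$ steps of the probe $s$ given by

$$s_j=z_j^t+\sigma\,a_{(\varphi-j)\bmod w},\quad\text{clipped to }[0,\gamma^j].$$

*Upper bounds.* Define

$$\bar g_k(y)=\min\Big\{\gamma^k,\ \min_s\big[g_k(s)+\ell_k(y,s)\big]\Big\},$$

where $s$ ranges over the probes of all rounds so far whose reward at step $k$ was observed. By (2), for every such probe,

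$$0\le\bar g_k(y)-g_k(y)\le\min\{\gamma^k,\,2\ell_k(y,s)\}. \tag{3}$$

Let $y^{[k]}$ agree with $y$ on the window $k-w+1,\dots,k$ and with the center $z$ elsewhere. The b-value of $y$ is

$$B(y)=\sum_{k\ge0}B_k(y),\qquad B_k(y)=\bar g_k(y^{[k]})+2\Lambda\eta\,|y_k-z_k|.$$

*Candidates.* Define offsets by $o_0=0$ and $o_{i+1}=(1+\eta)o_i+\xi$. The grid $Y$ consists of those $y\in Z$ with $|y_j-z_j|\in\{o_0,o_1,\dots\}$ for $j<K$, and $y_j=z_j$ for $j\ge K$. Rounding any $y'\in Z$ toward $z$ gives a point $y\in Y$ with

$$|y_j-z_j|\le|y_j'-z_j|,\qquad |y_j'-y_j|\le\xi+\eta|y_j-z_j|\qquad\text{for all }j. \tag{4}$$

**Algorithm 1** Optimistic planning with windows

> **input:** $x_0$, model, $\gamma,L_f,L_\rho$, window length $w$, budget
> **for** $t=0,1,\dots$, while the budget lasts, **do**
> &emsp;simulate the probes of round $t$
> &emsp;select $z^{t+1}\in\arg\max_{y\in Y}B(y)$ and simulate it for $K_t$ steps
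> &emsp;set $\Delta_t=B(z^{t+1})+\Lambda K_t\xi_t-\sum_{k<K_t}g_k(z^{t+1})$
> **end for**
> **output** the pair $(z^{t+1},\Delta_t)$ with the smallest $\Delta_t$

On $Y$, the terms $B_k$ with $k\ge K$ equal $\gamma^k$. Each remaining term depends on $w$ consecutive coordinates, which take $O(K/\eta)$ values each. Dynamic programming along $k$ therefore maximizes $B$ exactly, in a number of operations polynomial in $t$ for fixed $w$.

To avoid choosing $w$, we run one copy for each $w\ge1$, with budget $\lfloor2^{-w}n\rfloor$, and keep the output with the smallest $\Delta_t$. We call this *interleaved* OPW.

## IV. Analysis

We first show that $\Delta_t$ is a valid error certificate on every problem (Proposition 4). We then bound the error of each $B_k$ by a small multiple of the nearby displacement from the center (Lemma 5). The main step shows that, under sharpness, the distance to the optimum halves in each round (Theorem 6). Counting model calls gives the a priori guarantee (Theorem 7).

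*Proposition 4:* Under Assumption 1, $v^*-v(z^{t+1})\le\Delta_t$ for all $w$ and $t$.

*Proof:* Let $y'\in Z$ have rounding $y\in Y$. By (2) and (4),

$$\sum_{k<K}|g_k(y')-g_k(y)|\le\Lambda K\xi+\Lambda\eta\|y-z\|_1.$$

Also by (2),

$$|g_k(y)-g_k(y^{[k]})|\le L_\rho\sum_{i\ge w}\theta^i|y_{k-i}-z_{k-i}|, \tag{5}$$

and these terms sum to at most $\Lambda\eta\|y-z\|_1$. Use $g_k\le\bar g_k$ for $k<K$ and $g_k\le\gamma^k$ for $k\ge K$. This gives $v(y')\le B(y)+\Lambda K\xi\le B(z^{t+1})+\Lambda K\xi$. Finally, $v(z^{t+1})\ge\sum_{k<K}g_k(z^{t+1})$ because rewards are nonnegative. ■

*Lemma 5:* Suppose $\|z^{t'}-z^t\|_\infty\le2R_{t'}$ for all $t'\le t$. Then in round $t$, for all $y\in Z$ and all $k$,

$$|B_k(y)-g_k(y)|\le C\xi_t+Cw\sum_{i\ge0}\theta^{\max\{i,w\}}\,|y_{k-i}-z^t_{k-i}|. \tag{6}$$

*Proof:* Let $H=\|y^{[k]}-z^t\|_\infty$. In view of (5), it suffices to prove

$$\bar g_k(y^{[k]})-g_k(y^{[k]})\le C(\xi_t+w\eta H). \tag{7}$$

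We choose a round $t'\le t$ and one of its scales $\sigma$.

- If $H\le2R_t$, take $t'=t$ and the smallest scale $\sigma\ge H$. Then $\sigma\le2\max\{H,\xi_t\}$.
- Otherwise, take the largest $t'$ with $2R_{t'}\ge H$, which exists since $H\le1$. Let $\sigma=4R_{t'}$. Here $R_{t'}<H$.

In both cases,

$$\|y^{[k]}-z^{t'}\|_\infty\le\sigma\le4(H+\xi_t),\qquad \xi_{t'}\le\xi_t+\eta^2H.$$

If $k\ge K_{t'}$, then $\gamma^k\le\xi_{t'}$, and (7) follows from (3).

If $k<K_{t'}$, form a pattern by rounding $(y_{k-i}-z^{t'}_{k-i})/\sigma$ toward zero for each $i<w$. Let $s$ be the probe of round $t'$ with this pattern, scale $\sigma$, and phase $k\bmod w$. Clipping does not increase the distance to a point of $Z$ in any coordinate. So $s$ differs from $y^{[k]}$ by at most $\sigma\theta^{w-i}$ at lag $i<w$, and by at most $2\sigma$ at larger lags. Thus

$$\ell_k(y^{[k]},s)\le L_\rho\,\sigma\eta\Big(w+\frac2{1-\theta}\Big).$$

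Since $w\eta\le C$, (3) gives (7). ■

To compare successive centers we use a distance that is local in time. Let $\lambda=1-\eta$ and

$$N_j(e)=\sum_k\lambda^{|k-j|}|e_k|,\qquad N(e)=\sup_{j\ge0}N_j(e).$$

Then $\|e\|_\infty\le N(e)\le\|e\|_1$. Shifting a sequence by $i$ steps multiplies $N_j$ by at most $\lambda^{-i}$.

*Theorem 6:* There is a constant $C_0$, depending only on $\gamma,L_f,L_\rho$, with the following property. Let the problem be $(\kappa,\zeta)$-sharp and let

$$C_0\,\kappa\,w^2\theta^w\le1. \tag{8}$$

Then, for every $t$ with $R_t\ge8\kappa\zeta$,

$$N(z^{t+1}-z^*)\le R_{t+1},\qquad \Delta_t\le C(t+w)R_t/\kappa.$$

*Proof:* For $C_0$ large, (8) ensures $\lambda\ge\sqrt\theta$ and $\lambda^w\ge1/2$. Initially, $N(z^0-z^*)\le1/(1-\gamma)\le R_0$. Assume inductively that $N(z^{t'}-z^*)\le R_{t'}$ for all $t'\le t$. Then Lemma 5 applies.

Write $z=z^t$ and $y=z^{t+1}$, and define

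$$e_k=|y_k-z_k^*|,\qquad \bar e_k=e_k+|z_k-z_k^*|,\qquad D_k=\sum_{i\ge1}\theta^ie_{k-i}.$$

For an integer interval $I=[k_1,k_2)$, we exchange the pieces of $y$ and $z^*$ on $I$. Let $y^I$ equal $z^*$ on $I$ and $y$ elsewhere. Let $y_I$ equal $y$ on $I$ and $z^*$ elsewhere. Put $J=[k_1,k_2+w)$.

*Step 1: optimism.* Let $\tilde y\in Y$ equal the rounding of $z^*$ on $I$, and $y$ elsewhere. By (4), both $|y_k-z_k|$ and $|\tilde y_k-z_k|$ are at most $\bar e_k$, and $|\tilde y_k-y^I_k|\le\xi+\eta\bar e_k$. By (6) and (2), both $|B_k(y)-g_k(y)|$ and $|B_k(\tilde y)-g_k(y^I)|$ are therefore at most

$$E_k:=C\xi+Cw\sum_{i\ge0}\theta^{\max\{i,w\}}\bar e_{k-i}.$$

We have $B(y)\ge B(\tilde y)$, and $B_k(y)=B_k(\tilde y)$ for $k\notin J$. Hence

$$\sum_{k\in J}\big[g_k(y^I)-g_k(y)\big]\le2\sum_{k\in J}E_k. \tag{9}$$

*Step 2: sharpness.* Using (2), compare the two differences $g_k(z^*)-g_k(y_I)$ and $g_k(y^I)-g_k(y)$.

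- For $k<k_1$, both are zero.
- For $k\in I$, we have $\ell_k(z^*,y^I)=\ell_k(y_I,y)=L_\rho\theta^{k-k_1}D_{k_1}$. The differences are thus within $2L_\rho\theta^{k-k_1}D_{k_1}$ of each other.
- For $k\ge k_2$, each has absolute value at most $L_\rho\theta^{k-k_2}D_{k_2}$.

The first differences sum to $v^*-v(y_I)$. Applying sharpness to $y_I$ and then (9) gives

$$\frac1\kappa\sum_{k\in I}e_k\le\zeta+2\Lambda(D_{k_1}+D_{k_2})+2\sum_{k\in J}E_k. \tag{10}$$

*Step 3: averaging.* Fix $j$, and average (10) over $I=[j-r,\,j+r+1)$, where $r\ge0$ has probability $\eta\lambda^r$. An index $k$ lies in $I$ with probability $\lambda^{|k-j|}$, and in $J$ with probability at most $\lambda^{|k-j|-w}\le2\lambda^{|k-j|}$. The mean of $D_{k_1}+D_{k_2}$ is at most

$$\frac\eta\lambda N_j(D)\le\frac\eta\lambda\sum_{i\ge1}(\theta/\lambda)^iN_j(e)\le C\eta N_j(e).$$

Further, $\sum_k\lambda^{|k-j|}\le2/\eta$ and $\sum_i\theta^{\max\{i,w\}}\lambda^{-i}\le Cw\eta$. The mean of the last term in (10) is therefore at most $C\xi/\eta+Cw^2\eta N_j(\bar e)$. Since $\xi/\eta=\eta R_t$ and $N_j(\bar e)\le N_j(e)+R_t$, we obtain

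$$N_j(e)\le\kappa\zeta+C_1\kappa w^2\eta\,\big(N_j(e)+R_t\big),$$

with $C_1$ independent of $C_0$. Take $C_0\ge4C_1$. As $N_j(e)$ is finite and $\kappa\zeta\le R_t/8$, it follows that $N_j(e)\le R_t/2$. This completes the induction.

In particular, $\|y-z\|_\infty\le2R_t$. Summing (6) over $k<K$ and using $\gamma^K\le\xi$ gives

$$\Delta_t\le CK(\xi+w^2\eta R_t)\le C(t+w)R_t/\kappa.\qquad■$$

The window length in (8) does not depend on the horizon. Every round thus halves the radius with the same number of trajectories, although the number of actions being optimized keeps growing.

*Theorem 7:* Interleaved OPW has the following guarantees.

(i) On a $\kappa$-sharp problem, with $\kappa\ge3$ and $\varepsilon\le1/2$, it certifies accuracy $\varepsilon$ with a budget of at most (1). In particular, its certificate is at most $e^{-a\sqrt n}$ for large $n$, where $a>0$ depends only on $\gamma,L_f,L_\rho,\kappa$.

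(ii) Let $A>0$ and $\beta\in(0,1]$, and let the problem be $(A\zeta^{-\beta},\zeta)$-sharp for all small $\zeta>0$. As $\varepsilon\to0$, it certifies accuracy $\varepsilon$ with a budget $n$ satisfying

$$\log n\le(1+o(1))\,\frac{\beta^2\log^2(1/\varepsilon)}{2\log(1/\theta)}.$$

*Proof:* Counting patterns, scales, phases, and steps, the copy with window $w$ completes round $t$ once the total budget reaches

$$C\,2^w\,w^2\,3^w\,\theta^{-w(w+1)/2}\,(t+w)^2. \tag{11}$$

The smallest $w$ satisfying (8) is at most $\log\kappa/\log(1/\theta)+C\log\log\kappa$.

For (i), Theorem 6 gives $\Delta_t\le\varepsilon$ for some $t\le C(w+\log(1/\varepsilon))$. Substitute in (11).

For (ii), take $\zeta=\varepsilon/\log^2(1/\varepsilon)$ and $\kappa=\min\{A\zeta^{-\beta},\,1/((1-\gamma)\zeta)\}$. Then $R_0\ge8\kappa\zeta$. The last round with $R_t\ge8\kappa\zeta$ has $R_t<16\kappa\zeta$ and $t+w=O(\log(1/\varepsilon))$. So $\Delta_t\le\varepsilon$ for small $\varepsilon$, and (11) gives the claim. ■

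Every problem satisfies (ii) with $\beta=1$, so interleaved OPW converges under Assumption 1 alone.

## V. Lower bounds

### A. The fast regime of OPC is empty

We recall OPC from [5], in the original action variables. A box has side lengths $d_k$, of which the first $K$ are smaller than one. Expanding it produces $M\ge2$ equal parts along a dimension that maximizes $\gamma^kd_k$, and costs at least one model call. We break ties toward the smallest $k$, so all boxes at depth $h$ have the same shape. Their diameter is $\delta=L_v\sum_k\gamma^kd_k$, with $L_v=\max\{1,L_\rho\}/(1-\theta)$.

The b-value $b$ of a box is $\delta$ plus the discounted sum of the first $K$ rewards of its sample sequence. We take samples at the centers, as in the experiments of [5]. OPC always expands a leaf with the largest $b$, and returns the sample of a leaf. Its a posteriori bound is $\delta_{\min}$, the smallest diameter of an expanded box.

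Let $\mathcal T_h^*$ be the set of boxes at depth $h$ with $b\ge v^*$. By Definition 5 of [5], $m=1$ means that $|\mathcal T_h^*|$ is bounded. In the next theorem, constants may also depend on $M$.

*Theorem 8:* On every problem satisfying Assumption 1, $|\mathcal T_h^*|\ge e^{c\sqrt h}$ for large $h$, and $\delta_{\min}\ge n^{-C}$ for $n\ge2$. If the problem is $\kappa$-sharp and $u_0^*\in\{0,1\}$, the true error of OPC is at least $n^{-C}/\kappa$.

*Proof:* Let $\omega=\min\{1/2,\theta\}$. For any $\boldsymbol u$ in a box, (2) and $L_v\ge1/(1-\theta)$ give

$$b-v(\boldsymbol u)\ge\frac{L_v}2\sum_{k<K}\gamma^kd_k+(L_v-1)\frac{\gamma^K}{1-\gamma}\ge\omega\delta. \tag{12}$$

Let $W=\max_k\gamma^kd_k$, which is at least $\gamma^K$ and does not increase with depth. Each dimension $k<K$ was maximal when it was last split, so $\gamma^kd_k\ge W/M$. Hence $\delta\ge L_vKW/M$. Also $d_k\ge\gamma^K/M$, which gives $h\le CK^2$.

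Fix a depth $h$ and let $q=\lfloor\omega K/(2M)\rfloor$. Start from a box containing $\boldsymbol u^*$, and choose any subset of the first $q$ dimensions. In each chosen dimension, move to a neighboring interval and shift $u_k^*$ by the same amount $\pm d_k$. This produces $2^q$ distinct boxes. Each contains a sequence of value at least $v^*-L_vqW\ge v^*-\omega\delta/2$.

By (12), these boxes and all their ancestors have $b\ge v^*+\omega\delta/2$, where $\delta$ is the diameter at depth $h$. Since $K\ge c\sqrt h$, the first claim follows.

Now choose $h$ so that $2^q>n+1$, which is possible with $K\le C\log n$. At every iteration, one of these boxes or one of their ancestors is a leaf. Every expanded box therefore has $b\ge v^*+\omega\delta/2$. Its b-value is at most $v^*$ plus its own diameter, so

$$\delta_{\min}\ge\omega\delta/2\ge\omega\gamma^K/2\ge n^{-C}.$$

Finally, every box has $d_0\ge W/M$ and $\delta\le L_v\sum_k\min\{W,\gamma^k\}\le C\sqrt W$. Each child of an expanded box thus has $d_0\ge c\,\delta_{\min}^2$. Its first sample action is at least $d_0/2$ away from both $0$ and $1$, and sharpness gives the last claim. ■

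### B. A matching bound for all planners

*Theorem 9:* There are constants $\kappa_0$ and $C$ such that $n^*(\varepsilon,\kappa)$ is given by (1) for all $\kappa\ge\kappa_0$ and $\varepsilon\le\kappa^{-C}$. The lower bound holds even for known linear dynamics of dimension $O(\log\kappa)$.

*Proof:* The upper bound is Theorem 7(i). For the lower bound, let $c_0=\min\{1,L_\rho\}/4$ and $\mu=\min\{L_f,1/2\}$. Let $w\ge2$ be the largest integer with $6w\theta^{-w}\le c_0\kappa$, and set $\nu=\theta^w/6$.

*Dynamics.* The state is $(\tau,q_1,\dots,q_{w-1})\in\{\mu^k:k\ge0\}\times\mathbb R^{w-1}$, with the 1-norm and $x_0=(1,0,\dots,0)$. Writing $q_0=u$, let

$$f(x,u)=(\mu\tau,\,L_fq_0,\dots,L_fq_{w-2}).$$

This map is $L_f$-Lipschitz. At step $k$ we have $\tau=\mu^k$ and $\gamma^kq_i=\theta^iz_{k-i}$.

*Hidden peaks.* Block $j\ge0$ consists of the steps $jw,\dots,jw+w-1$. We write its rescaled actions as $y\in\mathbb R^w$, indexed by the lag $i$ from its last step. Let $\operatorname{dist}_\theta$ denote distance in the norm $\sum_i\theta^i|y_i|$. Omitting the index $j$, set

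$$\alpha_l=(\gamma\mu)^{w(j+1)}\nu^l,\qquad Q_0=[0,\alpha_0]^w.$$

Given a cube $Q_{l-1}$ of side $\alpha_{l-1}$, place in it a grid of cells whose $i$th side is $3\alpha_l\theta^{-i}$. The number of cells is

$$\Gamma=\prod_{i<w}\lfloor2\theta^{i-w}\rfloor\ge\max\{4,\ \theta^{-w(w+1)/2}\}.$$

Choose one cell, and let $Q_l$ be the cube of side $\alpha_l$ at its center. Define

$$G_j(y)=\sum_{l\ge1}\big(\alpha_l-\operatorname{dist}_\theta(y,Q_l)\big)_+ .$$

Term $l$ is constant on $Q_l$ and vanishes outside the interior of its cell, which lies in $Q_{l-1}$. Splitting any segment at the boundaries of the cubes shows that the partial sums, and hence $G_j$, are 1-Lipschitz for $\operatorname{dist}_\theta$. Also $0\le G_j\le\alpha_0$.

*Rewards.* For $\tau=\mu^k$ with $k$ in block $j$, let $\rho=\frac12+c_0(P_k-u)$, where

$$P_k=\min\{u,\gamma^{-k}\alpha_0\}+\mathbf 1_{\{k=jw+w-1\}}\,\gamma^{-k}G_j\big((\gamma^k\theta^{-i}q_i)_{i<w}\big).$$

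Each $P_k$ is 2-Lipschitz in $(q_0,\dots,q_{w-1})$ and takes values in $[0,2\mu^k]$. The latter gives $|P_k-P_{k'}|\le4|\mu^k-\mu^{k'}|$. Thus $\rho$ is $L_\rho$-Lipschitz with values in $[0,1]$. Up to an additive constant, $v$ is $c_0$ times the sum over blocks of

$$F_j(y)=G_j(y)-\sum_i(y_i-\alpha_0)_+ .$$

*Sharpness.* The function $F_j$ is maximal at the common point $y^*$ of the cubes. For feasible $y$, let $\Phi=F_j(y^*)-F_j(y)$.

- If $y\notin Q_0$, then $\Phi\ge\alpha_1+\sum_i(y_i-\alpha_0)_+$, while $\|y-y^*\|_1\le w\alpha_0+\sum_i(y_i-\alpha_0)_+$.
- If $y\in Q_{l-1}\setminus Q_l$ and $r=\operatorname{dist}_\theta(y,Q_l)$, then $\Phi\ge\min\{\alpha_l,r\}+\alpha_{l+1}$, while $\|y-y^*\|_1\le\min\{w\alpha_{l-1},\ \theta^{-w}r+w\alpha_l\}$.

In both cases $\|y-y^*\|_1\le(w/\nu)\Phi$. Since $w/(\nu c_0)\le\kappa$, the problem is $\kappa$-sharp.

*Counting calls.* Let $S$ be the largest integer with $c_0(\gamma\mu)^{wS}\nu^{S+1}>\varepsilon$. Since $w\le C\log\kappa$, the condition on $\varepsilon$ ensures $S\ge c\log(1/\varepsilon)/w$. By the bounds on $\Phi$, an $\varepsilon$-optimal sequence lies in $Q_S$ in every block $j<S$.

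Make the $S^2$ choices of cells with $j<S$ and $1\le l\le S$ independently and uniformly. Fix and reveal the indices of all other chosen cells, and fix the planner's randomness.

A model call evaluates at most one $G_j$, at one point $y$. We answer it by tests. At the first level of block $j$ whose cell has not been found, test whether the cell containing $y$ in its interior is the chosen one. On success, continue to the next level. On failure, or if no such cell exists, stop. The outcomes determine $G_j(y)$, and each call causes at most one failure. Process the output in the same way in each block. If it is $\varepsilon$-optimal, all remaining cells are found without a failure. A successful planner thus finds all $S^2$ cells with at most $n$ failures.

Extend the testing by any fixed rule until all cells are found. For each choice, count the distinct wrong cells tested. This vector of counts lies in $\{0,\dots,\Gamma-1\}^{S^2}$. It determines every test outcome, and hence all the choices. The map from choices to counts is therefore a bijection, and the vector is uniform.

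By symmetry, the sum of the counts is at least $S^2(\Gamma-1)/2$ with probability at least $1/2$. Success with probability $2/3$ consequently requires

$$n\ge\tfrac12S^2(\Gamma-1)\ge c\,w^{-2}\,\theta^{-w(w+1)/2}\log^2(1/\varepsilon).$$

Since $w=\log\kappa/\log(1/\theta)-O(\log\log\kappa)$, this is the lower bound in (1). ■

### C. The stability condition is necessary

In [5], the condition $\gamma L_f<1$ serves to make $v$ Lipschitz. The fast rate needs more than that consequence.

*Proposition 10:* Replace Assumption 1(iv) by $\gamma L_f=1$. Consider the problems that are $\kappa$-sharp with $\kappa=80/\min\{1,L_\rho\}$ and that satisfy $|v(y)-v(z)|\le L_\rho\|y-z\|_1$. For small $\varepsilon$, a planner that is $\varepsilon$-optimal on each of them with probability $2/3$ needs at least $\varepsilon^{-c}$ calls.

*Proof:* Use the preceding dynamics, where now $\mu=1/2$ and $\theta=1$, and let $\alpha=(\gamma/2)^w$. A Hamming ball of radius $w/4$ contains at most a fraction $e^{-w/8}$ of the binary cube, by Hoeffding's inequality. Greedy selection therefore gives at least $e^{w/8}$ points of $\{0,\alpha/w\}^w$ at mutual 1-distance at least $\alpha/4$. Choose $y^*$ uniformly among them and set

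$$G(y)=\Big(\frac{\alpha+\|y\|_1}{20}-\|y-y^*\|_1\Big)_+\le\Big(\frac\alpha{10}-\frac{19}{20}\|y-y^*\|_1\Big)_+ .$$

Since $2\alpha/19<\alpha/8$, different choices of $y^*$ give disjoint supports. Let

$$\rho=\tfrac12+c_0\Big(\mathbf 1_{\{k=w-1\}}\gamma^{-k}G\big((\gamma^kq_i)_{i<w}\big)-u/20\Big).$$

The bounds on $\rho$ hold as before, and $v$ is Lipschitz with constant $1.1c_0\le L_\rho$. The loss in the first block is

$$c_0\min\Big\{\frac{\alpha+\|y\|_1}{20},\ \|y-y^*\|_1\Big\}\ge\frac{c_0}{20}\|y-y^*\|_1,$$

and each later action loses $c_0z_k/20$. So the problem is $\kappa$-sharp.

If $\varepsilon<c_0\alpha/20$, a successful output lies in the support of $G$. Run the planner with $G$ replaced by zero. Its calls and its output meet at most $n+1$ of the supports. For every other $y^*$, the actual run is identical and fails. Hence $n+1\ge\frac23e^{w/8}$, and we may take $w\ge c\log(1/\varepsilon)$. ■

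## VI. Conclusions and future work

OPC with centered samples does not reach its fast regime on any problem. Sharp problems nevertheless admit the rate $e^{-\Theta(\sqrt n)}$, which OPW attains with a certificate and no planner improves. The condition $\gamma L_f<1$ is what makes this rate possible, and the value of $\gamma L_f$ determines how the cost grows with $\kappa$.

These results concern exact model calls, and we have not tested OPW numerically. The constants are large when $\gamma L_f$ is close to one, so selecting probes adaptively would matter in practice. It also remains to determine the second-order term in the exponent of (1), and to extend the fast rate to problems with several optimal sequences.
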